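# A Single Lyapunov Inequality for Distributed Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asgharivaskasi, Girke, and Atanasov gave consensus and optimality guarantees for a distributed gradient method on a Riemannian manifold. Their proof, like later analyses of related methods, first shows that the agents agree and then studies optimality. We give a short, self-contained proof with no separate consensus analysis. One inequality for the squared distance to an optimal solution yields both guarantees, under the original assumptions and for the whole range of step sizes. The proof needs no smoothness estimate for the disagreement function, no curvature comparison theorem, no Fréchet mean, and no eigenvalue bound. It also gives a stronger conclusion: the iterates converge to an optimal solution.

## I. Introduction

Robots that build a map or plan a mission together must agree on variables, such as poses, that do not live in a vector space. The ROAM method of Asgharivaskasi, Girke, and Atanasov [1] treats this as optimization on a Riemannian manifold. Each agent alternates a geodesic step towards its neighbors with a gradient step on its own objective. The main theorem of [1] states that the agents converge to a common state, and that the best objective value encountered is asymptotically at least the optimal one.

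Do agreement and optimality need separate proofs? We show that they do not. Let $\phi$ measure disagreement and let $\alpha$ be the gradient step size. The consensus update lowers the squared distance to an optimal solution by a multiple of $\phi$. Evaluating the objectives at different states raises it by at most a multiple of $\alpha\sqrt\phi$. The gain absorbs the loss up to a summable error $O(\alpha^2)$, and the theorem follows.

### A. Related Work

Euclidean distributed gradient methods are usually analyzed by first bounding each agent's deviation from the network average [2], [3]. Another Euclidean viewpoint treats disagreement as a quadratic penalty [4]. On manifolds, the consensus update goes back to Tron, Afsari, and Vidal [5], and Shah [6] combined it with gradient steps.

The proof in [1] has three stages. It shows that $\operatorname{grad}\phi$ is Lipschitz, runs a perturbed descent argument for $\phi$, and inserts the resulting recursion into a second one derived from the curvature comparison inequality of Zhang and Sra [7]. Convergence of the iterates is inferred there from the vanishing of the updates, which is not sufficient by itself. The authors also note that a Lyapunov argument giving optimality of the limit was missing on manifolds. Our proof supplies both points under their assumptions.

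Later analyses rest on contraction of the Fréchet variance [8]–[11]. The closest is that of Nguyen and Uribe [10]. In proving their Theorem 2, they obtain a version of our inequality (8), with curvature constants, by the same summation over edges. They then discard its disagreement term and control disagreement separately, using Fréchet means, distortion bounds for the logarithm, and a spectral gap. We keep that term, which makes the separate analysis unnecessary. Their results give rates and allow noise and positive curvature. They assume a common initial state and particular step sizes, and they do not assert convergence of the iterates.

Our other ingredients are classical. Inequality (5) has the form of the bound in [7], although we derive it directly from the hypotheses. Inequality (6) is the strong monotonicity of the gradient of the squared distance, familiar on Hadamard manifolds [12]. We prove it using the standard fact that the Hessian of a distance function annihilates its gradient [13]. The closing subsequence argument is the usual quasi-Fejér one; see, e.g., [14].

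### B. Contributions

This note provides:

1. a proof of [1, Theorem 1] from a single recursion, using no result of the works cited above;
2. convergence of the full sequence of iterates to an optimal solution, under the same assumptions.

Sec. II states the problem. Sec. III recalls the algorithm and states the theorem. Appendix A contains the entire proof.

## II. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $\mathcal V=\{1,\dots,n\}$. Its weighted adjacency matrix $A$ is symmetric and nonnegative, and for $i\ne j$ we have $A_{ij}>0$ exactly when $\{i,j\}\in\mathcal E$. Agent $i$ holds a state $x^i$ in a Riemannian manifold $\mathcal M$, possibly with boundary, and an objective $f^i:\mathcal M\to\mathbb R$.

Write $d$ for the distance, $\operatorname{Log}_x=\operatorname{Exp}_x^{-1}$, and $\mathcal T_y^x$ for parallel transport from $y$ to $x$. As in [1], the inverse $\operatorname{Log}_x$ is defined on all of $\mathcal M$. Thus any two points are joined by a unique geodesic, and
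$$
\|\operatorname{Log}_xy\|=d(x,y),\qquad \operatorname{grad}_x d^2(x,y)=-2\operatorname{Log}_xy .
$$
For $\mathbf x=(x^1,\dots,x^n)$, put
$$
F(\mathbf x)=\frac1n\sum_i f^i(x^i),\qquad
\phi(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}A_{ij}\,d^2(x^i,x^j).
$$

**Problem 1.** Maximize $F(\mathbf x)$ over $\mathbf x\in\mathcal M^n$ subject to $\phi(\mathbf x)=0$.

Since $\mathcal G$ is connected, the optimal solutions are the states $(z,\dots,z)$ for which $z$ maximizes $f:=\sum_i f^i$.

## III. Distributed Riemannian Optimization

**Algorithm 1** ([1]). Start from any $\mathbf x_0\in\mathcal M^n$. For $k=0,1,\dots$, each agent $i$ computes
$$
\tilde x^i_k=\operatorname{Exp}_{x^i_k}(u^i_k),\qquad
u^i_k=-\epsilon\operatorname{grad}_{x^i}\phi(\mathbf x_k)=2\epsilon\sum_jA_{ij}\operatorname{Log}_{x^i_k}x^j_k, \tag{1}
$$
$$
x^i_{k+1}=\operatorname{Exp}_{\tilde x^i_k}\!\big(\alpha_k\operatorname{grad}f^i(\tilde x^i_k)\big). \tag{2}
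$$

As in [1], the updates are understood to be defined in $\mathcal M$. The following definition and assumptions are those of [1].

**Definition 1.** A differentiable function $h$ is *geodesically convex* if $h(y)\ge h(x)+\langle\operatorname{grad}h(x),\operatorname{Log}_xy\rangle$ for all $x,y$. It is *geodesically concave* if $-h$ is geodesically convex.

**Assumption 1.**

- $\mathcal M$ is compact.
- Each $f^i$ is smooth and geodesically concave, with $\|\operatorname{grad}f^i\|\le C$.
- Each row of $A$ sums to $1$.
- $d^2$ is geodesically convex on $\mathcal M\times\mathcal M$.
- $\alpha_k>0$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$.

**Assumption 2.** There is $\rho>0$ such that, for all $x,x',y,y'\in\mathcal M$,
$$
\begin{aligned}
&\big\|\operatorname{Log}_xx'+\mathcal T_{x'}^x\operatorname{Log}_{x'}y'-\operatorname{Log}_xy-\mathcal T_y^x\operatorname{Log}_yy'\big\|\\
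&\qquad\le\rho\min\{d(x,y)+d(x',y'),\ d(x,x')+d(y,y')\}.
\end{aligned}\tag{3}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon<2/L$, where $L=4(1+\rho)$. Then the iterates of Algorithm 1 satisfy the following.*

1. *The sequence $\mathbf x_k$ converges to a consensus configuration $(z,\dots,z)$.*
2. *This limit solves Problem 1. In particular, for every optimal solution $\mathbf x^*$,*
$$
F(\mathbf x^*)=\lim_{k\to\infty}F(\mathbf x_k)\le\lim_{k_{\max}\to\infty}\ \max_{0\le k\le k_{\max}}F(\mathbf x_k). \tag{4}
$$

*Proof.* The proof is given in Appendix A. ∎

Theorem 1 of [1] consists of part 1 and the inequality between the outer terms of (4).

Allowing a boundary matters. On a compact manifold without boundary, the convex function $d^2(\cdot,z)$ has zero gradient at a maximizer, so it is constant and $\mathcal M$ is a point. Our proof makes no use of this degeneracy. It applies to compact convex domains, such as closed Euclidean or hyperbolic balls, with iterates in the domain as in [9], [10].

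Compactness itself is used only to obtain a maximizer and a convergent subsequence. Since (10) below keeps the iterates bounded, it is enough that $f$ has a maximizer and that closed bounded sets are compact. This includes $\mathcal M=\mathbb R^m$, where the updates are always defined.

## IV. Conclusions

Under the assumptions of [1], the squared distance to any optimal solution is a Lyapunov function for Algorithm 1, up to a summable error. Its decrease controls the disagreement and the optimality gap at once. Consensus, optimality, and convergence of the iterates therefore follow from the same inequality.

## Appendix A: Proof of Theorem 1

Step 1 draws one inequality from each geometric hypothesis. Step 2 combines them into the Lyapunov inequality, and Step 3 sums it.

**Step 1.** For $x,y,z\in\mathcal M$ and every $v$ for which $\operatorname{Exp}_xv$ is defined, we claim that
$$
d^2(\operatorname{Exp}_xv,z)\le d^2(x,z)-2\langle v,\operatorname{Log}_xz\rangle+(1+\rho)\|v\|^2, \tag{5}
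$$
$$
\langle\operatorname{Log}_xy,\operatorname{Log}_xz\rangle+\langle\operatorname{Log}_yx,\operatorname{Log}_yz\rangle\ge d^2(x,y). \tag{6}
$$

Taking $x'=y'=z$ in (3) gives $\|\operatorname{Log}_xz-\mathcal T_y^x\operatorname{Log}_yz\|\le(1+\rho)\,d(x,y)$. Hence, along $\gamma(t)=\operatorname{Exp}_x(tv)$,
$$
\tfrac{d}{dt}\,d^2(\gamma(t),z)=-2\langle v,\mathcal T_{\gamma(t)}^x\operatorname{Log}_{\gamma(t)}z\rangle
\le-2\langle v,\operatorname{Log}_xz\rangle+2(1+\rho)\,t\|v\|^2 .
$$
Integrating over $[0,1]$ proves (5).

For (6), we may assume $x\ne y$. Off the diagonal of $\mathcal M\times\mathcal M$, the function $d$ is smooth,¹ and its gradient $-(\operatorname{Log}_xy,\operatorname{Log}_yx)/d(x,y)$ has constant norm. Differentiating the squared norm gives $\operatorname{Hess}d(\operatorname{grad}d,\cdot)=0$. For $w\perp\operatorname{grad}d$, convexity of $d^2$ gives
$$
2d\cdot\operatorname{Hess}d(w,w)=\operatorname{Hess}(d^2)(w,w)\ge0 .
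$$
Thus $\operatorname{Hess}d\succeq0$ off the diagonal. It follows that
$$
\delta(t)=d\big(\operatorname{Exp}_x(t\operatorname{Log}_xz),\ \operatorname{Exp}_y(t\operatorname{Log}_yz)\big)
$$
is convex up to its first zero $\tau\in(0,1]$, so $-\delta'(0)\ge\delta(0)/\tau\ge\delta(0)$. The left side of (6) equals $-\delta(0)\delta'(0)$, which proves (6).

**Step 2.** Let $z$ be any maximizer of $f$, and set
$$
V_z(\mathbf x)=\sum_i d^2(x^i,z),\qquad \phi_k=\phi(\mathbf x_k),\qquad \Delta_k=\max f-f(x^1_k)\ge0 .
$$

Consider the consensus update (1). Pair the two orientations of each edge and apply (6). Separately, apply Jensen's inequality to each row of $A$. These give
$$
\sum_i\langle u^i_k,\operatorname{Log}_{x^i_k}z\rangle\ge2\epsilon\phi_k,\qquad
\sum_i\|u^i_k\|^2\le4\epsilon^2\sum_{i,j}A_{ij}\,d^2(x^i_k,x^j_k)=8\epsilon^2\phi_k. \tag{7}
$$
By (5),
$$
V_z(\tilde{\mathbf x}_k)\le V_z(\mathbf x_k)-c\,\phi_k,\qquad c:=4\epsilon-8(1+\rho)\epsilon^2=2\epsilon(2-L\epsilon)>0. \tag{8}
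$$

Let $a$ be the smallest positive entry of $A$. Neighboring states are at distance at most $\sqrt{\phi_k/a}$, and $\|u^i_k\|\le\sqrt{\phi_k/a}$ because $2\epsilon<1$. Each agent is joined to agent $1$ by at most $n-1$ edges, so
$$
\max\{d(x^i_k,x^1_k),\ d(\tilde x^i_k,x^1_k)\}\le n\sqrt{\phi_k/a}. \tag{9}
$$

Now consider the gradient update (2). Each $f^i$ is concave and $C$-Lipschitz. With $B=Cn^2/\sqrt a$, inequality (9) therefore gives
$$
\sum_i\langle\operatorname{grad}f^i(\tilde x^i_k),\operatorname{Log}_{\tilde x^i_k}z\rangle
\ge\sum_i\big(f^i(z)-f^i(\tilde x^i_k)\big)\ge\Delta_k-B\sqrt{\phi_k}.
$$
Applying (5) again, followed by (8), we obtain
$$
V_z(\mathbf x_{k+1})\le V_z(\mathbf x_k)-c\,\phi_k-2\alpha_k\Delta_k+2B\alpha_k\sqrt{\phi_k}+n(1+\rho)C^2\alpha_k^2 .
$$
Since $2B\alpha_k\sqrt{\phi_k}\le\frac c2\phi_k+\frac{2B^2}{c}\alpha_k^2$, the constant $K=2B^2/c+n(1+\rho)C^2$ satisfies
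$$
\boxed{\,V_z(\mathbf x_{k+1})+\tfrac c2\,\phi_k+2\alpha_k\Delta_k\le V_z(\mathbf x_k)+K\alpha_k^2\,} \tag{10}
$$
for every $k$ and every maximizer $z$.

**Step 3.** A maximizer exists by compactness. Summing (10) shows that $\sum_k\phi_k<\infty$ and $\sum_k\alpha_k\Delta_k<\infty$. Hence $\phi_k\to0$, and $\liminf_k\Delta_k=0$ because $\sum_k\alpha_k=\infty$.

Choose a subsequence $k_m$ along which $\Delta_{k_m}\to0$ and $x^1_{k_m}$ converges. Its limit $z$ maximizes $f$, and (9) gives $V_z(\mathbf x_{k_m})\to0$. Using (10) with this $z$,
$$
\sup_{k\ge k_m}V_z(\mathbf x_k)\le V_z(\mathbf x_{k_m})+K\sum_{l\ge k_m}\alpha_l^2\ \longrightarrow\ 0\qquad(m\to\infty).
$$
Thus $\mathbf x_k\to(z,\dots,z)$, which solves Problem 1. Continuity of $F$ gives (4). ∎

¹ Smoothness is not an extra hypothesis. By (3), $\|\operatorname{Log}_xx'-\mathcal T_y^x\operatorname{Log}_yy'\|\le(1+\rho)(d(x,y)+d(x',y'))$. The smooth map $(x,v)\mapsto(x,\operatorname{Exp}_xv)$ thus has a locally Lipschitz inverse, so its differential is invertible. The inverse function theorem makes $\operatorname{Log}$, and hence $d^2$, smooth. Hessian relations extend to boundary points by continuity.

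## References

[1] A. Asgharivaskasi, F. Girke, and N. Atanasov, "Riemannian optimization for active mapping with robot teams," arXiv:2404.18321, 2024.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[3] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *J. Optim. Theory Appl.*, vol. 147, no. 3, pp. 516–545, 2010.

[4] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," arXiv:1310.7063.

[5] R. Tron, B. Afsari, and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Autom. Control*, vol. 58, no. 4, pp. 921–934, 2013.

[6] S. M. Shah, "Distributed optimization on Riemannian manifolds for multi-agent networks," arXiv:1711.11196.

[7] H. Zhang and S. Sra, "First-order methods for geodesically convex optimization," in *Conf. Learning Theory*, 2016, pp. 1617–1638.

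[8] H. Chen and Q. Sun, "Decentralized online Riemannian optimization with dynamic environments," arXiv:2410.05128.

[9] E. Sahinoglu and S. Shahrampour, "Decentralized online Riemannian optimization beyond Hadamard manifolds," arXiv:2509.07779.

[10] D. T. Nguyen and C. A. Uribe, "Intrinsic decentralized stochastic Riemannian optimization on manifolds with bounded sectional curvature," arXiv:2603.17096.

[11] D. T. Nguyen and C. A. Uribe, "On the finite-time analysis of intrinsic decentralized Riemannian optimization," arXiv:2612.47449.

[12] J. X. da Cruz Neto, O. P. Ferreira, and L. R. Lucambio Pérez, "Contributions to the study of monotone vector fields," *Acta Math. Hungar.*, vol. 94, no. 4, pp. 307–320, 2002.

[13] P. Petersen, *Riemannian Geometry*, 3rd ed. Springer, 2016.

[14] O. P. Ferreira, M. S. Louzeiro, and L. F. Prudente, "Iteration-complexity of the subgradient method on Riemannian manifolds with lower bounded curvature," arXiv:1808.06274.
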